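# The Exact Risk of Iterative Hard-Ridge Thresholding from the Zero Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex sparse regression is often computed by scaling the design, starting at zero, and iterating a thresholding rule. She (2012) proved descent for this procedure and recommended it with the hard-ridge ($l_0+l_2$) rule. We find its exact accuracy on high-dimensional Gaussian designs. Suppose an oracle chooses the scaling, the threshold, the ridge parameter and the stopping time after seeing the data. Under two mild conditions on the signal, the best squared error is asymptotically the sum of squares of the coefficients smaller than $\tau_*=\{2(\|\beta^*\|^2+\sigma^2)\log(p/n)/n\}^{1/2}$. The signal thus acts as noise, however long the iteration runs. For Gaussian or uniform amplitudes the error stays positive without any noise, at every constant multiple of the sample size that makes basis pursuit exact. With warm starts, the same iteration reaches any fixed accuracy below that sample size.

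## 1 Introduction

A nonconvex penalized estimator is, in practice, whatever a local algorithm returns. She (2012) developed a general algorithm of this kind, the thresholding-based iterative selection procedure (TISP), extending She (2009). The design is divided by a constant $k_0$, and gradient steps alternate with a thresholding rule $\Theta$. The main theorem of that paper shows that the objective decreases once $k_0$ is large enough. Two recommendations complete the method: use the hard-ridge rule, and run every value of the threshold from zero instead of using warm starts. They rest on experiments in which the resulting local optima outperformed the $l_1$ penalty.

A descent theorem does not say which fixed point is reached. We ask how accurate the recommended estimator can be in a setup that favors it:

1. *The predictors are independent Gaussian variables.*
2. *The tuning parameters may depend on the data and on the true coefficients.*
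3. *Any number of iterations is allowed, and the best iterate is reported.*

The closest earlier results are as follows. Blumensath and Davies (2008) proved convergence of iterative hard thresholding to local minima. She (2016) gave oracle inequalities for TISP under regularity conditions, and cautioned that large scalings make those conditions hard to meet. Other guarantees use a side constraint (Loh and Wainwright, 2015) or a decreasing sequence of thresholds (Wang, Liu and Zhang, 2014; Jiao, Jin and Lu, 2017). None of these works gives a lower bound for the zero start.

On the negative side, Zhang, Wainwright and Jordan (2017) constructed correlated designs on which separable penalties have poor local minima. Liu and Barber (2020) found worst-case limits for thresholding to a fixed sparsity level. For one-step marginal screening (Fan and Lv, 2008), it is well understood that large coefficients mask small ones; see Fletcher, Rangan and Goyal (2009). Iteration is meant to remove this masking.

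We show that from the zero start it does not. There is a sharp critical threshold $\tau_*$. Below it the iterates are dense and have negligible norm. Above it, coefficients smaller than the threshold are never recovered. We also treat the critical window between the two regimes, which an oracle might otherwise exploit. To our knowledge this is the first exact risk formula for the procedure. The main difficulty is that the map is discontinuous and the time horizon is unbounded, so a few changes of support could set off a long cascade.

Section 2 states the results and gives examples. Section 3 compares starting points, and Section 4 concludes. The proofs are in the Appendix.

## 2 Limits of the Zero-Start Estimator

Let $y=X\beta^*+\varepsilon$. The matrix $X\in\mathbb R^{n\times p}$ has independent $N(0,1/n)$ entries, and $\varepsilon\sim N(0,\sigma^2I/n)$ is independent of $X$. The vector $\beta^*$ is nonrandom, with support $S$ of size $s$. We let $n\to\infty$ and assume, for a fixed $c_0>0$,
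$$n^{1+c_0}\le p\le n^{1/c_0},\qquad s\le n/(c_0\log n).$$
Norms are Euclidean or spectral. Put
$$\nu^2=\|\beta^*\|^2+\sigma^2>0,\qquad \ell=\log(p/n),\qquad \tau_*=\nu\sqrt{2\ell/n}.$$

### 2.1 Zero-start $\Theta$-estimators

Let $H_\lambda(x)=x1_{|x|\ge\lambda}$, applied componentwise. The hard-ridge rule is $H_\lambda/(1+\eta_0)$. Run TISP with this rule on $X/k_0$, and set $h=k_0^{-2}$, $\tau=k_0\lambda$, $\eta=k_0^2\eta_0$. In the original units the iteration is
$$\beta^{t+1}=\frac1{1+h\eta}H_{h\tau}\big(\beta^t+hX^T(y-X\beta^t)\big),\qquad\beta^0=0.\tag{1}$$
The case $\eta=0$ is the $l_0$ penalty. A predictor enters the model when its inner product with the residual reaches $\tau$ in absolute value.

Fix any $D>0$. We call $(h,\tau,\eta)$ *admissible* if
$$0<h\le\|X\|^{-2},\qquad\eta\ge0,\qquad h\tau\ge n^{-D}\nu.$$
The first condition is the scaling $k_0\ge\|X\|$ of She (2012, Example 2.1). The last excludes only superpolynomially small values of $\lambda/k_0$.

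**Theorem 2.1.** *Fix $\epsilon\in(0,1/2)$. With probability tending to one, the following hold uniformly over admissible parameters.*

*(i) Let $m=p\,\mathbb P(|Z|\ge\sqrt n\,\tau/\|y\|)$, where $Z$ is standard normal. If $m\ge n\log^{60}n$, and in particular if $\tau\le(1-\epsilon)\tau_*$, then*
$$\sup_t\|\beta^t\|=o(\nu).$$
*If also $\eta\le\log n$, every iterate with $t\ge1$ has at least $cm$ nonzero entries, for a constant $c>0$.*

*(ii) If $\tau\ge(1+\epsilon)\tau_*$, then*
$$\sup_t\sum_{j:\,|\beta^*_j|\le(1-\epsilon)\tau}(\beta_j^t)^2=o(\nu^2).$$
*Moreover, $\limsup_t\|\beta^t-\beta^*1_I/(1+\eta)\|=o(\nu)$ for a set $I$ with*
$$\{j:|\beta_j^*|>(1+\epsilon)\tau\}\subset I\subset\{j:|\beta_j^*|>(1-\epsilon)\tau\}.$$

Our main result removes the gap around $\tau_*$. It assumes that some of the signal lies above $\tau_*$ and that the signal does not concentrate at $\tau_*$:

**(A)** $\displaystyle\liminf_n\ \nu^{-2}\sum_{|\beta_j^*|>\tau_*}(\beta_j^*)^2>0$.

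**(B)** $\displaystyle\lim_{\epsilon\downarrow0}\limsup_n\ \nu^{-2}\sum_{||\beta_j^*|-\tau_*|\le\epsilon\tau_*}(\beta_j^*)^2=0$.

**Theorem 2.2.** *Under (A) and (B),*
$$\inf_{(h,\tau,\eta)\ \mathrm{admissible}}\ \inf_{t\ge0}\ \|\beta^t-\beta^*\|^2=\sum_{|\beta_j^*|<\tau_*}(\beta_j^*)^2+o_P(\nu^2).$$

The infimum is taken after the data are drawn. The lower bound therefore covers cross-validation, selective cross-validation, information criteria and early stopping, whenever they select one of the iterates (1).

### 2.2 Concrete examples

**Example 2.1 (Amplitude distributions).** Suppose $n/(2s\ell)\to\alpha\in(0,\infty)$ and $\sigma$ is fixed. Suppose the empirical law of $\sqrt s\beta_j^*$, $j\in S$, converges weakly and in second moment to that of a variable $\xi$ with $\mathbb E\xi^2=1$. Put $\xi_*^2=(1+\sigma^2)/\alpha$. If $\mathbb P(|\xi|>\xi_*)>0=\mathbb P(|\xi|=\xi_*)$, the oracle-tuned error converges to
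$$\mathbb E\big[\xi^2;\ |\xi|<\xi_*\big].\tag{2}$$

When $\sigma=0$, basis pursuit is exact with probability tending to one for every $\alpha>1$ (Chandrasekaran et al., 2012), and this threshold is sharp (Donoho and Tanner, 2009). In contrast, (2) vanishes only if $\alpha\ge1/\operatorname{ess\,inf}\xi^2$. This bound exceeds $1$ unless $|\xi|$ is constant. For Gaussian amplitudes it is infinite.

**Example 2.2 (Uniform amplitudes).** Let $\sigma=0$ and let $\xi$ be uniform on $[-\sqrt3,\sqrt3]$. For every $\alpha>1/3$, the oracle-tuned error tends to $(3\alpha)^{-3/2}$.

**Example 2.3 (One strong predictor).** Let $\sigma=0$ and $\alpha>1$, and let all nonzero coefficients equal $s^{-1/2}$. The oracle-tuned error tends to zero. Now add a single coefficient of fixed size $R$, with $R^2>\alpha-1$. The error then tends to $1$, the energy of all the original coefficients, while basis pursuit remains exact.

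## 3 Choice of the Starting Point

The loss comes from the initialization. Consider Example 2.1 with $\sigma=0$, and define
$$\alpha_{\rm w}=\sup_{x>0}x^{-2}\,\mathbb E[\xi^2;\ |\xi|\le x]\le1 .$$
The inequality is strict unless $|\xi|$ is constant.

**Theorem 3.1.** *Let $\alpha>\alpha_{\rm w}$, $\eta=0$ and $h=\|X\|^{-2}$. For every $\delta>0$ there is a decreasing sequence of thresholds, of bounded length, with the following property. If (1) is run to convergence at each threshold in turn, starting from the previous limit, the final squared error is at most $\delta$ with probability tending to one.*

The condition $\alpha>\alpha_{\rm w}$ has the form familiar from successive decoding (Joseph and Barron, 2014). In Example 2.2, $\alpha_{\rm w}=1/3$. There, warm starts reach any fixed accuracy at every $\alpha>1/3$, and basis pursuit is exact at every $\alpha>1$. The zero start is inconsistent at all of these values.

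## 4 Conclusion

Under the scaling that guarantees descent, the zero-start hard-ridge estimator has a positive error floor on Gaussian designs whenever part of the signal's energy lies below $\tau_*$. Under (A) and (B) we found this floor exactly and showed that no tuning lowers it. Equal amplitudes, as in the variable selection simulations of She (2012), are the most favorable case.

The results concern ungrouped linear regression and are asymptotic, with errors that vanish slowly. We have not treated logistic models. If (A) or (B) fails, Theorem 2.1 still applies, but we have not determined the risk for $\tau=(1+o(1))\tau_*$.

## Appendix: Proofs

### A.1 Conventions and Gaussian estimates

Put $L=\log n\asymp\ell$ and $\omega=L^{-1/3}$. The letters $c,C$ denote positive constants. Rescale so that $\|y\|=1$, and let $z=X^Ty$ and $r^t=y-X\beta^t$. The columns of $X$ are $x_j$, and indices outside $S$ are *null*. Define
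$$N=\{j\text{ null}:|z_j|\ge\tau\},\qquad a_N=\|z_N\|^2,\qquad W=X_N-yz_N^T.$$
Let $\Pi$ project onto the span of $X_S$ and $\varepsilon$, and let $\Pi_N$ project onto the span of these and $X_N$. If $\sigma=0$, read $\varepsilon/\sigma$ below as an independent Gaussian column.

**Lemma 1.** *With probability tending to one, the following hold for all $\tau$.*

- **(G1)** *$\|X\|^2\asymp p/n$, and $\|X_J\|^2\le C(1+L|J|/n)$ for all $J$.*
- **(G2)** *For null $J$ with $|J|\le n/\ell$, the Gram matrix of $[X_S,\varepsilon/\sigma,X_J]$ is within $C\sqrt{\ell|J|/n}+\omega$ of the identity.*
- **(G3)** *For such $J$, $\|\Pi X_J\|\le\sqrt{2\ell|J|/n}+\omega$. The same holds for $\Pi_N$ if $J\cap N=\emptyset$ and $|N|\le n(\log L)^3/L$.*
- **(G4)** *$\|Wz_N\|\le2\sqrt{a_N}$. If $|N|\le n/\sqrt L$, then $\|W^TW-I\|+\|\Pi W\|=o(1)$. If $|N|\ge nL$, the eigenvalues of $WW^T$ on $y^\perp$ are $(1+o(1))|N|/n$.*
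- **(G5)** *For every interval $I$, the number of nulls with $\sqrt n|z_j|\in I$ is within a factor two of $p\mathbb P(|Z|\in I)$, up to an additive $CL$. Also $|z_j|\le C\sqrt{L/n}$ for all nulls.*

*Proof.* For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix are within $\sqrt l+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). A union bound gives (G1), (G2) and the first part of (G3). Here we use $\log\binom pk\le k\ell+O(n\log\ell/\ell)$ for $k\le n/\ell$.

The components of the null columns orthogonal to $y$ are independent of $z$, $X_S$ and $\varepsilon$, and $N$ takes at most $p+1$ values as $\tau$ varies. This gives (G4). For the second part of (G3), condition on $N$ and its columns. Each other null column is then Gaussian, conditioned on an event of probability at least $1/2$. This costs a harmless factor $2^{|J|}$. Finally, (G5) follows from Chernoff's bound on a grid of quantiles. ∎

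From now on the argument is deterministic. By (G2), $\nu=1+o(1)$ and $\|z_S-\beta_S^*\|=o(1)$. By (G1), $h\le Cn^{-c_0}$. To prove uniformity it suffices to treat arbitrary sequences of data satisfying Lemma 1 and of admissible parameters, passing to subsequences as needed. The descent property gives $\eta\|\beta^t\|^2\le1$, so the error bounds are trivial when $\eta\to\infty$.

### A.2 Proof of Theorem 2.1(i)

For a path $u$ with $u^0=0$, let
$$V_R(u)=\sup\Big(\sum_k\|u^{t_{k+1}}-u^{t_k}\|^2\Big)^{1/2},$$
where the supremum is over increasing sequences in $[0,R]$. This is a norm. It dominates $\max_{t\le R}\|u^t\|$ and does not increase when the path is delayed. The next lemma is the classical Rademacher–Menshov argument.

**Lemma 2.** *For each $j\in J$, choose at most $Q$ intervals $[t,t']\subset[0,R]$ with disjoint interiors. Then*
$$\sum_{j\in J}\sum_{[t,t']}\big(x_j^T(u^{t'}-u^t)\big)^2\le C\log^2(Qp)\,\|X_J\|^2V_R(u)^2.$$

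*Proof.* Mark time $0$, and then each time at which $u$ has moved more than $V_R(u)/\sqrt{Qp}$ since the last mark. There are at most $Qp+1$ marks. Rounding all endpoints down to marks produces errors whose squares sum to at most $4\|X_J\|^2V_R(u)^2$.

Each rounded interval is a union of $O(\log Qp)$ dyadic blocks of marks, and different intervals of the same $j$ use different blocks. At each dyadic level, the squared increments, summed over $j\in J$ and over blocks, total at most $\|X_J\|^2V_R(u)^2$. Apply Cauchy–Schwarz and sum over levels. ∎

**Lemma 3.** *Let $1/2\le\gamma\le1$ and $b^0=w^0=0$. For scalar inputs $i^t$, let $w^{t+1}=\gamma(w^t+i^t)$ and $b^{t+1}=\gamma H_\tau(b^t+i^t)$. There are subintervals of $[0,R]$ with disjoint interiors, on which $w$ has absolute increments $O_k\ge\tau/8$, such that for every partition of $[0,R]$*
$$\sum(\Delta b)^2\le2\sum(\Delta w)^2+C\sum_kO_k^2+C\max_{t\le R}(w^t)^2.$$

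*Proof.* Let $t_1<t_2$ be consecutive zeros of $b$ with $t_2>t_1+1$, and let $O$ be the oscillation of $w$ on $[t_1,t_2]$. On $[t_1,t_2)$, the difference $b^t-w^t=-\gamma^{t-t_1}w^{t_1}$ is monotone. The exit condition reads $|w^{t_2}-\gamma^{t_2-t_1}w^{t_1}|<\gamma\tau$. So the total change of this difference is at most $O+\tau$, and $|b^t|\le2O+\tau$.

Assume without loss of generality that $i^{t_1}\ge\tau$. At the first later $t$ with $b^{t+1}\le0$, we have $b^t\ge\gamma\tau$ and hence $i^t<(1-\gamma)\tau$. Therefore
$$\gamma^2\tau\le\gamma(i^{t_1}-i^t)=(w^{t_1+1}-w^{t+1})-\gamma(w^{t_1}-w^t)\le2O,$$
so $O\ge\tau/8$. On an unfinished excursion, both $|b|$ and the change of $b-w$ are at most $2\max|w|$.

For partition increments within one excursion, write $\Delta b=\Delta w+\Delta(b-w)$. Bound the other increments by their endpoint values. Each excursion supplies at most two such endpoints. ∎

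We may assume $\eta\le L$. A Gaussian tail bound shows that $\tau\le(1-\epsilon)\tau_*$ implies $m\ge nL^{60}$ for large $n$. Put $M=X_NX_N^T$, $\gamma=1/(1+h\eta)$ and $\kappa=ha_N\le1$. Lemma 1 gives
$$cm/n\le a_N\le CLm/n,\qquad c(m/n)I\preceq M\preceq Ca_NI,\qquad\|My-a_Ny\|\le2\sqrt{a_N}.$$

Let $b=\beta/h$, $u^0=0$, $u^{t+1}=\gamma(u^t+r^t)$ and $w=X^Tu$. Then $d_j=b_j-1_{j\in N}w_j$ measures the departure from linear dynamics on the fixed support $N$.

Define $q_0=0$ and $q_{t+1}=\gamma(1+(1-\kappa)q_t)$. Since $1-\gamma\le\kappa$, this increasing sequence satisfies $q_t\asymp\min(t,1/\kappa)$ and $q_t\le1/\kappa$. Write
$$u^t=q_ty+e^t,\qquad r^t=(1-\kappa q_t)y+\rho^t,\qquad\psi^t=hq_t(My-a_Ny)+hXd^t.$$
Substitution gives $\rho^t=-hMe^t-\psi^t$ and $e^{t+1}=\gamma((I-hM)e^t-\psi^t)$. Summing the geometric series,
$$V_t(e)\le CLq_tV_{t-1}(\psi),\qquad V_t(\rho)\le CLV_t(\psi).\tag{3}$$

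Let $\theta=\sqrt n\tau$. We distinguish two cases.

- If $\theta>L^{-6}$, put $\delta=L^{-25}$ and $B_0=\emptyset$.
- Otherwise put $\delta=L^{-6}$, and let $B_0$ be the set of nulls with $\sqrt n|z_j|\le2\delta$.

We prove by induction that
$$V_t(\psi)\le\delta L^{-3}\kappa q_t.\tag{4}$$
Assume (4) for $t<R$. Call $j$ *irregular* if $\sqrt n|x_j^T\rho^t|>\delta\kappa q_t$ for some $t<R$, or if $\sqrt n|x_j^Te^t|>\delta q_t$ for some $t\le R$.

By admissibility, time splits into $O(L)$ blocks on each of which $q_t$ varies by a bounded factor. If $n$ indices violated the same inequality in one block, then Lemma 2, (G1) and (3) would give $\delta^2\le C\delta^2/L$. So there are $O(Ln)$ irregular indices. Let $B$ consist of these, together with $S$ and $B_0$.

We claim that $d_j^t=0$ for $j\notin B$ and $t\le R$.

- An index outside $N\cup B$ exists only in the first case. It never enters, because $\sqrt n|x_j^Tr^t|\le(1-\kappa q_t)\sqrt n|z_j|+\delta\kappa q_t<\theta$.
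- For $j\in N\setminus B$ we need $|w_j^t|\ge\gamma\tau$ for $t\ge1$. This holds at $t=1$. For later $t$, use $\sqrt n|w_j^t|\ge q_t(\sqrt n|z_j|-\delta)$, which settles the second case. In the first case, $h\|z\|^2\le1$ and (G5) give $1-\kappa\ge c\min(\theta,1)^3$. Then $q_t\ge q_2\ge\gamma(1+c\min(\theta,1)^3)$ suffices.

Now apply Lemma 3 to each $j\in B$. The number of intervals is at most $CV_R(u)^2/\tau^2\le C(\kappa\tau)^{-2}\le n^C$. Since $w_j=q_tz_j+x_j^Te^t$ and $q_t$ is monotone, Lemma 2 yields
$$V_R(d)\le C\|z_B\|q_R+CL\|X_B\|V_R(e).$$
Consequently
$$V_R(\psi)\le C\kappa q_R\left(a_N^{-1/2}+\frac{\|X_B\|\|z_B\|+\delta L^{-1}\|X_B\|^2}{a_N}\right).$$
In the first case, $\|z_B\|\le\|X_B\|\le CL$ and $a_N\ge cL^{60}$. In the second, $a_N\asymp p/n$, $\|X_B\|^2\le CL^{-5}a_N$ and $\|z_B\|^2\le CL^{-18}a_N$. In both cases the bracket is $o(\delta L^{-3})$, which proves (4).

Finally, $\|\beta^t\|\le h(\|X_N\|\|u^t\|+\|d^t\|)\le Ca_N^{-1/2}=o(1)$. Every index of $N\setminus B$ stays active, and $|N\setminus B|\ge cm$. ∎

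### A.3 Proofs of Theorem 2.1(ii) and Theorem 3.1

Henceforth $\eta$ is bounded. Define
$$\chi=1+\eta,\qquad\Sigma=X^TX+\eta I=\chi I+E,\qquad f(\beta)=\tfrac12\|y-X\beta\|^2+\tfrac\eta2\|\beta\|^2.$$
After replacing $h$ by $h/(1+h\eta)$, iteration (1) becomes
$$\beta^{t+1}=H_{h\tau}(\beta^t+hg^t),\qquad g^t=-\nabla f(\beta^t).$$
Put $v^t=(\beta^{t+1}-\beta^t)/h$. Step $t$ occurs at *time* $ht$. The *weight* of a set is $[J]=\tau^2|J|$, and $J$ is *negligible* if $[J]=o(1)$.

If $\beta_j^{t+1}\ne0$, then $v_j^t=g_j^t$. If $j$ enters at step $t$, then $|g_j^t|\ge\tau$. If $j$ leaves, then $|v_j^t|\ge\tau>|g_j^t-v_j^t|$.

The objective $F=f+\frac12h\tau^2\|\beta\|_0$ is nonincreasing, and
$$F^t-F^{t+1}=h(g^t)^Tv^t-\tfrac12h\tau^2(\#\text{entries}-\#\text{exits})-\tfrac12h^2(v^t)^T\Sigma v^t.\tag{5}$$
Each coordinate contributes at least $hv_j^2/2$ to the first two terms. Suppose the iterates are supported in a set $U$ with $h\|\Sigma_{UU}\|\le1/3$, as they will be below. Then $F^t-F^{t+1}\ge h\|v^t\|^2/3$. In particular, the path $\beta^t$ has length $O(\sqrt T)$ over a time span $T$.

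We use two more elementary bounds. For any path $u$, Minkowski's inequality gives
$$\Big(\sum_j\max_t|u_j^t-u_j^{t_0}|^2\Big)^{1/2}\le\sum_t\|u^{t+1}-u^t\|.\tag{6}$$
Next, suppose $\beta^t$ is supported in a disjoint union $G\cup B$ with $I/2\preceq\Sigma_{BB}\preceq I/h$. Since thresholding only shrinks,
$$\|\beta_B^{t+1}\|\le(1-h/2)\|\beta_B^t\|+h\|X_B^T(y-X_G\beta_G^t)\|.\tag{7}$$

We order entering indices by their first entry, breaking ties arbitrarily. To show that a set of entrants is negligible, it suffices to do so for its *initial segments* of size at most $cn/\ell$. No other member of the set is active before the last entry step of such a segment.

The following lemma charges each entry to the decrease of the objective.

**Lemma 4.** *Let each $j\in J$ vanish at step $t_0$ and first enter at a step $t_j\in[t_0,t_1]$. Put $\tilde v_j^t=v_j^t$ from step $t_j$ until just before $g_j^t$ first loses its entry sign, and put $\tilde v_j^t=0$ otherwise. With sums over $t_0\le t<t_1$,*
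$$\tau^2\le\min\{(g_j^{t_1})^2,(v_j^{t_1})^2\}+2h\sum_t\tilde v_j^t(\Sigma v^t)_j\qquad(j\in J).\tag{8}$$
*If $U$ contains $J$ and the supports of these iterates, and $[U]+\|\Sigma_{UU}\|=O(1)$, then*
$$h\sum_t\mathcal D^t\le f(\beta^{t_0})-f(\beta^{t_1})+o(1),\qquad\mathcal D^t=\|\tilde v^t\|^2+\tfrac12\|v^t-\tilde v^t\|^2.\tag{9}$$

*Proof.* Suppose the entry sign is positive. While $g_j^t>0$, the coefficient increases and $v_j^t=g_j^t$. By convexity,
$$(g_j^t)^2-(g_j^{t+1})_+^2\le2g_j^t(g_j^t-g_j^{t+1})=2hv_j^t(\Sigma v^t)_j.$$
Summing gives (8). During these steps the coordinate contributes $hv_j^2$ to (5), apart from one entry charge $h\tau^2/2$. The entry charges, the penalty in $F$, and the summed last term of (5) are all $O(h)$. This gives (9). ∎

Fix $\epsilon\in(0,1/2)$. Call $j$ *weak* if $|\beta_j^*|\le(1-\epsilon)\tau$, and *strong* otherwise. All nulls are weak, and the strong indices have bounded weight. Subscripts $\mathrm w$ and $\mathrm s$ denote the two parts.

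**Lemma 5.** *Let $\tau^2\ge c\ell/n$. Suppose the starting point has nonzero entries of size at least $h\tau$, has negligible weak support, and satisfies*
$$\|\beta^0_{\rm w}\|=o(1),\qquad f(\beta^0)=O(1),\qquad\sqrt{2f(\beta^0)}\sqrt{2\ell/n}\le(1-\epsilon)\tau.$$
*Then the weak indices that are ever active form a negligible set, and $\sup_t\|\beta_{\rm w}^t\|=o(1)$. The iterates converge to $\beta^*1_I/\chi+o(1)$, with $I$ as in Theorem 2.1(ii).*

*Proof.* Let $B_t$ be the set of weak indices active at some step up to $t$. While $B_t$ is negligible, (G2) and (7) give $\|\beta^t\|=O(1)$ and $\|\beta^t_{\rm w}\|=o(1)$. Hence $r^t$ is within $o(1)$ of the range of $\Pi$, and $g_S^t=\beta_S^*-\chi\beta_S^t+o(1)$. By (G3) and descent, every inactive weak set $J$ with $|J|\le n/\ell$ then satisfies
$$\|g_J^t\|\le(1-\epsilon)\sqrt{[J]}+o(1).\tag{10}$$

*Step 1: bounded time spans.* Suppose $B_{t_0}$ is negligible. Let $J$ be an initial segment of the new weak entrants during the next $c_1$ units of time. On the indices involved, $\|E\|\le C\sqrt{[J]}+o(1)$. Before $j$ enters, $g_j$ changes only through $E$. So (6) and (10) give
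$$\sqrt{[J]}\le(1-\epsilon)\sqrt{[J]}+C\sqrt{c_1}\sqrt{[J]}+o(1).$$
For small $c_1$, $J$ is negligible. Repeating the argument covers every fixed time span, and hence some span tending to infinity. By (5), that span contains a *quiet* step, meaning one with $\|v^t\|=o(1)$.

*Step 2: after a quiet step.* Let $t_0$ be quiet, with $B_{t_0}$ negligible. Let $J$ contain the indices that vanish at $t_0$ and are active at some step up to $t_1$. Suppose $[J]\le\delta_0$, a small constant. We show that $\mu=[J_{\rm w}]$ is $o(1)$.

Restrict all vectors and matrices to $U=\operatorname{supp}\beta^{t_0}\cup J$. Write $g^0,g^1$ for the negative gradients at $t_0,t_1$, and $\Delta f=f(\beta^{t_0})-f(\beta^{t_1})$. Quietness and (10) give
$$\|g^0_{\rm s}\|^2\le[J_{\rm s}]+o(1),\qquad\|g^0_{\rm w}\|^2\le(1-\epsilon)^2\mu+o(1).$$
Also $2\Delta f=(g^0)^T\Sigma^{-1}g^0-(g^1)^T\Sigma^{-1}g^1$. With (9), this shows that $\|g^1\|^2$ and $h\sum_t\|v^t\|^2$ are at most $C\delta_0+o(1)$.

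By (G2), $\|E\|^2\le C\mu+o(1)$, and the strong block of $E$ is $o(1)$. Hence
$$|x^TEx|\le\tfrac\epsilon4\|x_{\rm w}\|^2+(C\mu+o(1))\|x\|^2\quad\text{for all }x.$$
Expanding $\Sigma^{-1}$ yields
$$2\chi\Delta f\le\|g^0_{\rm s}\|^2+(1+\tfrac\epsilon4)\|g^0_{\rm w}\|^2-\|g^1_{\rm s}\|^2-(1-\tfrac\epsilon4)\|g^1_{\rm w}\|^2+C\mu\delta_0+o(1).\tag{11}$$

Sum (8) with weight $1$ on $J_{\rm s}$ and weight $1-\epsilon/2$ on $J_{\rm w}$. For $\hat v=\tilde v_{\rm s}+(1-\epsilon/2)\tilde v_{\rm w}$,
$$\begin{aligned}\hat v^T\Sigma v&\le\chi\mathcal D-\tfrac\epsilon2\|v-\tilde v_{\rm s}\|^2+2\|E\|\|v-\tilde v_{\rm s}\|\|v\|+o(1)\|v\|^2\\&\le\chi\mathcal D+(C\mu+o(1))\|v\|^2.\end{aligned}$$
Combining this with (9) and (11) gives
$$[J_{\rm s}]+(1-\epsilon/2)\mu\le[J_{\rm s}]+(1-\epsilon)\mu+C\mu\delta_0+o(1).$$
Thus $\mu=o(1)$ when $\delta_0$ is small.

*Step 3: all time.* From a quiet step, apply Step 2 for as long as $[J]\le\delta_0$. If that bound eventually fails, use Step 1 to reach the next quiet step. Between the two quiet steps, the entrants have weight above $\delta_0$. So (8), with its term $(v_j^{t_1})^2$, shows that $F$ has fallen by at least $c\delta_0$. Only boundedly many such rounds can occur. Therefore $\bigcup_tB_t$ is negligible.

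For each $n$, (5) gives $v^t\to0$. The support is therefore eventually constant, and the iterates converge. At the limit, $g_j=0$ on the support and $|g_j|\le\tau$ off it. The identity $g_S=\beta_S^*-\chi\beta_S+o(1)$ now gives the last assertion. ∎

Theorem 2.1(ii) follows by taking $\beta^0=0$ and replacing $\epsilon$ by $\epsilon/2$.

For Theorem 3.1, choose $\epsilon$ with $\alpha_{\rm w}(1+\epsilon)^4<\alpha(1-\epsilon)^2$. Use the thresholds $\zeta_k/\sqrt s$, where $\zeta_1=2/\sqrt\alpha$ and $\zeta_{k+1}=\zeta_k/(1+\epsilon)$. After stage $k$, Lemma 5 bounds both $2f$ and the squared error by $\alpha_{\rm w}(1+\epsilon)^2\zeta_k^2+o(1)$. Its hypotheses therefore hold at stage $k+1$. Stop when this bound is below $\delta$. ∎

### A.4 Proof of Theorem 2.2

For the upper bound, take $\eta=0$ and $\tau=(1+\epsilon)\tau_*$ in Theorem 2.1(ii). Then let $\epsilon\downarrow0$, using (B).

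For the lower bound, Theorem 2.1 leaves only sequences with $\tau/\tau_*\to1$ and $m<nL^{60}$. Let $A=\{j:|z_j|\ge\tau\}$ be the first support and put $a=\|z_A\|^2$. Conditions (A) and (B) give $a\ge c$, and (G5) gives $a\le L^{62}$. By (B), it suffices to show, for each small $\epsilon$, that only a negligible set of weak indices of $S$ is ever active.

We first control new null entries. Let $B(T)$ be the set of nulls outside $N$ that enter by time $T$.

**Lemma 6.** *(a) $[B(T_0)]\le L^{-1}$ for $T_0=L^{-300}$.*

*(b) Suppose $a\le(\log L)^2$. For a small constant $c_1$ and $T_1=c_1/a$, the set $B(T_1)$ is negligible, and $2f\le1-c$ from time $T_1$ on. If $a$ is bounded, $B(T)$ is negligible for every fixed $T$.*

*Proof.* While $[B]\le1$, the iterates are supported in $U=S\cup N\cup B$, and
$$[U]+\|\Sigma_{UU}\|\le Ca,\qquad\|v^t\|\le C\sqrt a.$$

(a) By (G5), the nulls with $(1-L^{-70})\tau\le|z_j|<\tau$ have weight $O(L^{-8})$. For an initial segment $J$ of the other entrants, (6) gives $L^{-70}\sqrt{[J]}\le CL^{62}\sqrt{T_0}$. This proves (a).

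(b) Up to time $T\le T_1$, the path $g_A^t$ has length at most $Cc_1\sqrt a$. By (6), indices carrying half of $\|z_A\|^2$ satisfy $|g_j^t-z_j|\le|z_j|/2$ throughout. They never leave, so $\|v^t\|^2\ge a/8$. Hence, at time $T$,
$$\|r^t\|^2\le2F^t\le1-aT/12,\qquad\|X\beta^t\|\le CaT.$$
Put $\Lambda=\max(1,T_1/T)$. Expanding the square for $T\le T_1$, and using descent for $T>T_1$, gives
$$\|y-\Lambda X\beta^t\|\le1-c_2\tag{12}$$
for a constant $c_2>0$.

Now consider an epoch that starts at time $T\ge T_0$ and lasts $c_3\min(T,T_1)$. Assume $[B]\le\omega$ at its start. Let $J$ be an initial segment, of small constant weight at most, of the new null entrants. Put $B'=B\cup J$ and $G=S\cup N$. By (G3) and (7), $\|v^t_{B'}\|\le C(\sqrt{[B']}+\omega)$ from time zero onward.

At the entry step of $j\in J$ we have $|x_j^Tr^{t_j}|\ge\tau>|x_j^Ty|$. Since $\Lambda\ge1$, extrapolation along the line from $y$ through $r^{t_j}$ gives
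$$|x_j^T(y-\Lambda X\beta^{t_j})|\ge\tau.$$
Split the vector in this inequality into three parts and take norms over $j\in J$.

- The vector $y-\Lambda X_G\beta_G$ at the start of the epoch lies in the range of $\Pi_N$. By (12) and (G3), it contributes at most $(1-c_2/2)\sqrt{[J]}+C\omega$.
- The motion of $\beta_G$ during the epoch contributes at most $Cc_3(\sqrt{[J]}+\omega)$, by (G3) and (6).
- The part $\beta_{B'}$ acts only through $E_{B'B'}$. By (G2) and (6), it contributes at most $C([B']+\omega^2)$.

For small $c_3$, these bounds imply $[J]\le C\omega^2$. Only $O(\log L)$ epochs are needed after $T_0$, and $L^{-1}+C\omega^2\log L\le\omega$. This closes the induction. ∎

Passing to a subsequence leaves three cases.

**Case 1: $a_N\to0$.** Here $N$ is negligible and $a$ is bounded. Up to a fixed time $T\ge T_1$, Lemma 6 and (G2) give $\|E\|=o(1)$ on the indices involved. By (6) and (7), the weak support is negligible and $\|\beta_{\rm w}\|=o(1)$. Since $2f\le1-c$, Lemma 5 applies from time $T$ onward for all small $\epsilon$.

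**Case 2: $a_N$ has a positive finite limit.** Let $w=\|z_{A\cap S}\|^2$. If $w\to1$, the weak coefficients have vanishing energy and the lower bound is trivial. So assume $w\le1-c$.

By (G2) and (G4), the block of $\Sigma$ on $S\cup N$ is
$$\chi I+\begin{pmatrix}0&z_Sz_N^T\\z_Nz_S^T&z_Nz_N^T\end{pmatrix}+o(1).\tag{13}$$
Its eigenvalues are bounded above and away from zero, because $\|z_S\|\le1+o(1)$.

Put $u=1-z_N^T\beta_N$ and $\phi=u-z_S^T\beta_S$. On any fixed time span, Lemma 6, (G3) and (13) give
$$g_j=uz_j-\chi\beta_j+e_j\quad(j\in S),\qquad g_j=\phi z_j-\chi\beta_j+e_j\quad(j\in N),$$
where the path $e$ starts at zero and has length $o(1)$. By (6), $\max_t|e_j^t|\le o(1)\max(|z_j|,\tau)$ outside an exceptional set on which $\sum\max(z_j^2,\tau^2)=o(1)$.

Consider the system
$$u'=-a_N\phi+\chi(1-u),\qquad\phi'=-(a_N+\chi)\phi+\chi-wu,\qquad u(0)=\phi(0)=1.\tag{14}$$
It implies $(u-\phi)'=wu-\chi(u-\phi)$. Checking the boundary faces shows that its solution satisfies
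$$\phi_0\le\phi\le u\le1,\qquad\phi_0=(1-w)/(a_N+\chi).$$
The first equation then gives $u\le1-c$ after time $1$.

As long as the actual values of $u$ and $\phi$ exceed $\phi_0/2$, nonexceptional members of $A$ keep their signs and never leave. In particular $u\le1+o(1)$. A nonexceptional entrant from $S\setminus A$ must then have $|z_j|=(1-o(1))\tau$, and these form a negligible set by (B). Summing $z_jv_j$ over $N$ and over $S$ shows that $(u,\phi)$ follows (14) up to $o(1)$. The lower bound $\phi_0/2$ is therefore never reached.

Extend the time span slowly to infinity, and choose a quiet step $t_0$ after time $\max(1,T_1)$. The entrants so far are negligible. Every inactive set $J$ of weight at most $\delta_0$ satisfies
$$\|g_J^{t_0}\|\le(1-c)\sqrt{[J]}+o(1).$$
For $S\setminus A$ this follows from $u\le1-c$. For nulls outside $N$ it follows from (G3) and $\|r\|\le1-c$. Inactive members of $A$ are exceptional.

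Let $J$ be an initial segment of later entrants, with $[J]\le\delta_0$ and last entry step $t_1$. Let $U=\operatorname{supp}\beta^{t_0}\cup J$. By (13), (G2) and (G3), $\|E_{JU}\|\le C\sqrt{\delta_0}$ and $\Sigma_{UU}\succeq cI$. Put $\chi_\pm=\chi\pm C\sqrt{\delta_0}$, with $C$ large. Schur complements give
$$2\Delta f\le\|g_J^{t_0}\|^2/\chi_--\|g_J^{t_1}\|^2/\chi_++o(1).$$
Lemma 4 gives $[J]\le\|g_J^{t_1}\|^2+2\chi_+\Delta f+o(1)$. Therefore
$$[J]\le(\chi_+/\chi_-)(1-c)^2[J]+o(1),$$
and $J$ is negligible for small $\delta_0$. The weak members of $A\cap S$ are also negligible, since $z_S=\beta_S^*+o(1)$.

**Case 3: $a_N\to\infty$.** Put $M=X_AX_A^T$. By (G1) and (G4), $\|M\|\le Ca$ and $\|My-ay\|\le C\sqrt a$. Define
$$T_2=\frac{\log a}{3a},\qquad\phi_t=(1-ha)^t,\qquad\rho^t=r^t-\phi_ty.$$
We show by induction, up to time $T_2$, that the nulls whose status has changed since the first step have weight at most $1$.

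While this holds, $v^t=(X^Tr^t)1_A+d^t$ with $\|Xd^t\|\le C\sqrt a$. Indeed, $d^t$ equals $-\eta\beta^t$ outside a set of bounded weight, and its norm is bounded. Hence
$$\rho^{t+1}=(I-hM)\rho^t-h\phi_t(My-ay)-hXd^t.$$
Up to time $T\le T_2$, this gives $\|\rho^t\|\le CT\sqrt a$, and the path $\rho$ has length at most $CT\sqrt a\log a$. By (6) and (G1), the indices with $\max_t|x_j^T\rho^t|\ge\vartheta\tau$ have weight at most
$$C(T\sqrt a\log a/\vartheta)^2,\tag{15}$$
provided this quantity is small.

Take $T=T_2$ and $\vartheta=a^{-1/3}/4$. Then (15) is $o(1)$. Outside this negligible set, members of $N$ keep the sign of $g_j$ and never leave, and indices with $|z_j|\le(1-\epsilon/2)\tau$ never enter. The latter include all but a negligible set of the weak indices of $S$.

A null outside $N$ that enters at time $T$ must have
$$|x_j^T\rho^t|\ge(1-\phi_t)\tau\ge c\min(aT,1)\tau.$$
By (15), each dyadic time interval contributes weight at most $C\log^4a/a$. If $a>(\log L)^2$, Lemma 6(a) leaves $O(\log L)$ such intervals. Otherwise Lemma 6(b) leaves $O(\log\log a)$ of them. The total weight is $o(1)$ in both cases, which completes the induction.

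At time $T_2$ we have $\|r^t\|\le Ca^{-1/3}$ and $\|\beta^t\|^2\le CT_2$, so $F\le Ca^{-2/3}$. Let $J$ be an initial segment of later entrants, with $[J]\le1$. On the indices $U$ involved, $\|\Sigma_{JU}\|\le C\sqrt a$. Summing (8) and using (5) gives
$$[J]\le Ca^{-2/3}+C\sqrt a\,a^{-2/3}=o(1).$$
Thus only a negligible set of weak indices of $S$ is ever active. This proves Theorem 2.2. ∎
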